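# A fixed-point iteration for multibody dynamics with redundant contacts and small polyhedral friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of an impulse–velocity scheme for rigid bodies with polyhedral friction cones is a linear complementarity problem whose solution set can be nonconvex. Anitescu and Hart stated that, for small friction and a configuration that can be disassembled, the velocity is unique and is the fixed point of a contraction with convex subproblems. We show that this fails for their own example once the body spins. We then prove that a different iteration, which solves two convex quadratic programs per step, converges globally and linearly to an exact solution for every configuration, including redundant and jammed ones. We assume only that the linearized geometric constraints are feasible and that the friction coefficients lie below an explicit bound. In coordinates that diagonalize the mass matrix, the bound depends on the constraint Jacobians alone, and not on the masses, forces, gaps or time step. Under the same assumptions, the solution set is contractible, and the velocity is unique for all gap vectors outside finitely many hyperplanes. Below any fixed fraction of the bound, feasible problems with rational data are solved exactly in polynomial time.

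**Subject Index** 70E55, 74M10, 74M15, 90C33

## 1. Introduction

Rigid-body simulators advance in time by solving a complementarity problem for the new velocity and the contact impulses. When the friction cones are polyhedral, this is a mixed linear complementarity problem (LCP) to which Lemke's method applies [3, 22]. That method has no polynomial bound, and friction removes the convexity that makes the frictionless step tractable. It is natural to ask whether small friction can still be resolved by a short sequence of convex problems. The main obstacle is redundancy. A box standing on four corners already has linearly dependent contact constraints, so its motion does not determine its impulses.

Anitescu and Hart [2] proposed to avoid this obstacle by iterating on velocities. Their main result [2, Theorem 5 and Corollary 3] states that, for a configuration that can be disassembled and for small enough friction, their iteration is a contraction and the velocity is unique. This statement is false. In Section 3 we exhibit a segment of velocity solutions under its hypotheses, for all sufficiently small positive friction coefficients.

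In this work we show that the algorithmic goal of [2] can nevertheless be reached, by a different iteration and without the disassembly hypothesis. Let $\bar\mu$ be the largest friction coefficient. We define a finite constant $\gamma$ from the constraint Jacobians, written in coordinates in which the mass matrix is diagonal. If the cones are polyhedral, the linearized geometric constraints are feasible, and $\gamma\bar\mu<1$, then the following hold.

1. An iteration with two convex quadratic programs per step converges to a solution from any starting point, with linear rate $\gamma\bar\mu$ (Theorem 3).
2. The velocity is unique for all gap vectors outside finitely many hyperplanes. For every feasible gap vector, the solution set is contractible (Corollaries 1 and 2).
3. A modified iteration finds an exact solution after a number of quadratic programs that is bounded independently of the masses, forces and gaps. For rational data and $\gamma\bar\mu$ bounded away from 1, it runs in polynomial time (Theorem 4).

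The bound on friction is sharp for a single planar contact with independent normal and tangent (Theorem 5).

Iterating on a prescribed friction bound, as we do, goes back to Panagiotopoulos [16]. For discretized elastic bodies that iteration is a contraction at small friction, by arguments that need the contact forces of the subproblem to be unique [11, 12]. The small-friction uniqueness theory for rigid bodies in [24] likewise assumes a Jacobian of full rank. Other methods with convex subproblems are used on redundant systems, including staggered projections [14], the parametric cone programs of [1], and the recent splitting method of [20]. The last two treat circular cones; [1] proves that a fixed point exists, and [20] assesses convergence experimentally. A recent overview is [4]. We know of no earlier valid proof of linear convergence, or of polynomial-time solvability, that covers arbitrary redundant configurations at small friction.

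Our tools come from optimization. Least-norm solutions are a known source of continuous selections in parametric problems [10, 21]. Our sensitivity estimate adapts the exchange argument used for proximity theorems in linear and separable convex programming [5, 9, 13], and our constants are variants of the circuit imbalance measure [7]. The exact algorithm identifies the positive variables one at a time, following Tardos [23] and, more closely, Végh [25]; see also [6]. Our contribution is to make these convex techniques apply to the nonconvex friction problem.

## 2. The linear complementarity problem of one time step

We denote by $v\in\mathbb R^n$ the generalized velocity at the end of the step.

### 2.1. Model constraints

*Joint constraints.* The gradients of the $m$ joint constraints are the columns of $B$. Their linearization is $B^Tv+\Upsilon=0$, and the joint impulses are $b\in\mathbb R^m$.

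*Noninterpenetration constraints.* The normals of the $s\ge1$ contacts are the columns of $N$. Their linearization is $N^Tv+\Delta\ge0$, where the gap vector $\Delta$ holds the signed distances divided by the time step. The normal impulses are $c\in\mathbb R^s$.

*Frictional constraints.* Contact $j$ has a friction coefficient $\mu_j\ge0$ and finitely many tangent directions $d^{(j)}_k$, the columns of $D^{(j)}$. We write $D=[D^{(1)},\dots,D^{(s)}]\in\mathbb R^{n\times t}$ and denote the tangential impulses by $\beta\in\mathbb R^t$. The zero–one matrix $E\in\mathbb R^{t\times s}$ is defined by $(E^T\beta)_j=\sum_k\beta^{(j)}_k$. For planar contacts, the choice $D^{(j)}=[d_j,-d_j]$ gives the exact Coulomb law.

*Notation.* We set $u=(b,c,\beta)$, $\tilde\mu=\operatorname{diag}(\mu_1,\dots,\mu_s)$ and $\bar\mu=\max_j\mu_j$. The matrices $B,N,D,E$ are called $\tilde\nu,\tilde n,\tilde D,\tilde E$ in [2].

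### 2.2. The linear complementarity problem

Let $M$ be the symmetric positive definite mass matrix, and let $-q$ be the sum of the old momentum and the external impulse. The step consists of finding $(v,u,\lambda)$ such that

$$
\begin{gathered}
Mv+q=Bb+Nc+D\beta,\qquad B^Tv+\Upsilon=0,\\
0\le N^Tv+\Delta\ \perp\ c\ge0,\qquad
0\le D^Tv+E\lambda\ \perp\ \beta\ge0,
\end{gathered}\tag{2.1}
$$

$$
0\le\tilde\mu c-E^T\beta\ \perp\ \lambda\ge0. \tag{2.2}
$$

A solution can exist only if the geometric constraints are feasible:

$$
\text{there is }\bar v\text{ with }B^T\bar v+\Upsilon=0,\quad N^T\bar v+\Delta\ge0. \tag{2.3}
$$

The main theorem of [2] assumes $\Upsilon=0$ and $\Delta\ge0$, in which case $\bar v=0$ will do.

Throughout, we use coordinates in which **$M$ is diagonal**. For rigid bodies whose joints are imposed as constraints, it suffices to use center-of-mass velocities and to express angular velocities in principal axes. The diagonal entries are then the masses and principal moments of inertia. In general, one factors $M=L\hat ML^T$ with $\hat M$ diagonal, takes $L^Tv$ as the velocity, and multiplies $B,N,D,q$ by $L^{-1}$. For rational data this is a rational, polynomial-time computation.

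The variable $\lambda$ is easily recovered from $v$. Define

$$
\Lambda_j(v)=\max\Bigl\{0,\ \max_k\bigl(-d_k^{(j)T}v\bigr)\Bigr\}.
$$

Every solution has $\lambda\ge\Lambda(v)$. Replacing $\lambda$ by any vector between $\Lambda(v)$ and $\lambda$ preserves the inequalities and the complementarity conditions, and so gives another solution.

### 2.3. Background

**2.3.1. Pointed friction cone.** The frictionless cone is called pointed if $Bb+Nc=0$ and $c\ge0$ imply $b=0$ and $c=0$. Equivalently, $B$ has independent columns and some $v$ satisfies $B^Tv=0$ and $N^Tv>0$. This is the disassembly hypothesis of [2]. We use it only in Section 3.

**2.3.2. Elementary vectors.** A nonzero vector $z$ of a subspace $W$ is *elementary* if no nonzero vector of $W$ has its support strictly contained in that of $z$. Every vector of $W$ supported within the support of $z$ is then a multiple of $z$. In particular, there are finitely many elementary vectors up to scaling. We write $z\sqsubseteq w$ if each $z_i$ lies between $0$ and $w_i$.

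**Theorem 1** ([18]; see [7, Lemma 2.1]). *Every $w\in W$ is a finite sum $w=\sum_kz^k$ of elementary vectors of $W$ with $z^k\sqsubseteq w$.*

There is no cancellation in this sum. Hence, for every set $P$ of coordinates,

$$
\|w_P\|_1=\sum_k\|z^k_P\|_1. \tag{2.4}
$$

Suppose that $W$ is the kernel of an integer matrix with $\rho$ rows. An elementary vector then has at most $\rho+1$ nonzero entries. By Cramer's rule, it can be scaled so that these entries are subdeterminants of the matrix, up to sign [7, proof of Proposition 3.2].

**2.3.3. Convex quadratic programs.** We use three standard facts. A feasible convex quadratic program that is bounded below attains its minimum [8]. Its first-order conditions are necessary and sufficient without any constraint qualification. For rational data, an exact solution can be computed in polynomial time [15].

## 3. An example of a configuration with nonunique velocity

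It is familiar in mechanics that an indeterminate distribution of normal loads can make sliding motion indeterminate. We verify that this happens for the hexagonal pyramid of [2, Section 3].

The body has $M=\operatorname{diag}(1,1,1,J_1,J_2,J_3)$ and stands on a horizontal table. Relative to its center of mass, the contact points are

$$
p_j=(\cos\phi_j,\ \sin\phi_j,\ -H),\qquad \phi_j=(j-1)\pi/3,\qquad j=1,\dots,6.
$$

The normals are $(e_3,\ p_j\times e_3)$. The tangent directions are $(w,\ p_j\times w)$ for $w\in\{\pm e_1,\pm e_2\}$. There are no joints, $\Delta=0$, and all friction coefficients equal $\mu$. An upward translation opens every contact, so the frictionless cone is pointed.

Let the body initially spin about the vertical axis with angular velocity $\omega_0>0$. If $G>0$ is the impulse of gravity over the step, then $q=(Ge_3,\,-J_3\omega_0e_3)$.

We look for $v=(0,\omega e_3)$ with $\omega>0$. Then $N^Tv=0$, and contact $j$ slips with velocity $\omega(-\sin\phi_j,\cos\phi_j,0)$. Set
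$$\lambda_j=\omega\max\{|\sin\phi_j|,|\cos\phi_j|\}.$$
For $\alpha\in[0,1]$, choose

$$
c_1=c_4=\frac{\alpha G}{2},\qquad c_2=c_5=\frac{(1-\alpha)G}{2},\qquad c_3=c_6=0.
$$

At contacts $1,4,2,5$, put the tangential impulse $\mu c_j$ on the directions $-e_2,\ e_2,\ e_1,\ -e_1$, respectively. Let all other components of $\beta$ vanish. Each chosen direction has scalar product $-\lambda_j$ with the slip velocity, so all complementarity conditions hold.

The normal impulses have resultant $Ge_3$ and no moment. The tangential impulses have zero resultant and moment $-\mu G\bigl(\alpha+\frac{\sqrt3}{2}(1-\alpha)\bigr)e_3$. The momentum equation therefore holds with

$$
\omega=\omega_0-\frac{\mu G}{J_3}\Bigl(\alpha+\frac{\sqrt3}{2}(1-\alpha)\Bigr). \tag{3.5}
$$

For every $0<\mu<J_3\omega_0/G$, these values are positive and vary with $\alpha$. Thus (2.1–2.2) has a segment of velocity solutions, contrary to [2, Corollary 3].

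All these velocities are fixed points of both maps studied in [2], by Lemmas 7 and 9 there. Consequently, the contraction claims of [2, Theorems 5 and 6] also fail. The error enters in [2, Theorem 3], which infers from [17] a Lipschitz constant that is uniform in $\mu$. Under the Mangasarian–Fromovitz condition, the estimate of [17] compares a perturbed solution with the unperturbed one. It does not compare two perturbed solutions with each other.

No map that fixes every velocity solution can be a contraction in this example. A contraction has to select among the solutions, and we now construct one that does.

## 4. Convex subproblems for (2.1–2.2)

### 4.1. A quadratic program with prescribed friction bounds

We replace $\tilde\mu c$ in (2.2) by a given vector $g\ge0$. Introduce the total impulse $y$, a slack vector $\zeta$, and the subspace

$$
W=\bigl\{x=(y,b,c,\beta,\zeta,g)\ :\ y=Bb+Nc+D\beta,\quad E^T\beta+\zeta=g\bigr\}. \tag{4.6}
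$$

The blocks of $x$ are denoted by $x_y,x_b,x_c$, and so on, with $x_u=(x_b,x_c,x_\beta)$. A point of $W$ is determined by $x_u$ and $x_g$. Let $I$ be the set of coordinates belonging to $c,\beta,\zeta$, and let $p=|I|=2s+t$. Consider

$$
\begin{aligned}
\min_x\quad & f(x)=\tfrac12(y-q)^TM^{-1}(y-q)+\Upsilon^Tb+\Delta^Tc\\
\text{subject to}\quad & x\in W,\qquad x_g=g,\qquad x_I\ge0 .
\end{aligned}\tag{4.7}
$$

Let $X(g)$ be its solution set, and let $U(g)=\{x_u:x\in X(g)\}$. Because $M$ is diagonal, $f$ is *separable*: it is a sum of convex functions of one coordinate each. The masses, forces and gaps appear in $f$ but not in $W$.

**Lemma 1.** *Assume (2.3).*

(i) *For every $g\ge0$, the set $X(g)$ is a nonempty polyhedron. Both $y$ and $\Upsilon^Tb+\Delta^Tc$ are constant on it, and it consists of all feasible points with these values.*

(ii) *A vector $u=(b,c,\beta)$ is the impulse part of a solution of (2.1–2.2) if and only if $c\ge0$ and $u\in U(\tilde\mu c)$. The corresponding velocity is $v=M^{-1}(y-q)$.*

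*Proof.* The point with $y=0$, $u=0$ and $\zeta=g$ is feasible. At any feasible point, (2.3) gives

$$
\Upsilon^Tb+\Delta^Tc\ \ge\ -\bar v^T(Bb+Nc)\ =\ -\bar v^Ty+\bar v^TD\beta .
$$

The constraints bound $\beta$, and $M^{-1}$ is positive definite. Hence $f$ is bounded below and attains its minimum. Strict convexity in $y$ makes $y$ constant on $X(g)$, and then the linear term is constant as well. This proves (i).

Attach multipliers $v$ and $\lambda$ to the equations $Bb+Nc+D\beta-y=0$ and $E^T\beta+\zeta-g=0$. Stationarity in $y$ gives $v=M^{-1}(y-q)$. The first-order conditions then become (2.1) together with $0\le g-E^T\beta\perp\lambda\ge0$. For $g=\tilde\mu c$ they are exactly (2.1–2.2). $\square$

### 4.2. A second quadratic program that selects the impulses

Fix a reference impulse $r\in\mathbb R^{m+s+t}$, for instance $r=0$, and solve

$$
\min_{x\in X(g)}\ \psi(x)=\tfrac12\|x_u-r\|_2^2 . \tag{4.8}
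$$

Once (4.7) has been solved, Lemma 1(i) describes $X(g)$ by explicit linear constraints. The function $\psi$ is strictly convex on $\{x\in W:x_g=g\}$, so (4.8) has a unique solution $x(g)$.

We denote its blocks by $y(g),u(g),c(g)$, and put $v(g)=M^{-1}(y(g)-q)$. Note that $u(g)$ is the Euclidean projection of $r$ onto the polyhedron $U(g)$.

### 4.3. Features of the subproblems

For use in Section 5, we allow slightly more general feasible sets. Fix $Z,K\subseteq I$ and put

$$
S(g,a)=\{x\in W:\ x_g=g,\ \ x_Z=a,\ \ x_K\ge0\}.
$$

Let $\varphi$ be a real-valued separable convex function. The *selected point* of $S(g,a)$ for $\varphi$ is the point that minimizes $\psi$ among the minimizers of $\varphi$ on $S(g,a)$. It is unique if it exists. When $\varphi$ is not mentioned, we mean $\varphi=f$. Thus $x(g)$ is the selected point for $Z=\emptyset$ and $K=I$.

**Lemma 2.** *Let $x$ and $x'$ minimize $\varphi$ on $S(g,a)$ and $S(g',a')$, respectively. Let $z\in W$ satisfy $z\sqsubseteq x'-x$, $z_g=0$ and $z_Z=0$. Then $x+z$ and $x'-z$ are also minimizers on the respective sets. If $x$ and $x'$ are the selected points, then $z=0$.*

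*Proof.* For each coordinate $i$ there is $\alpha_i\in[0,1]$ such that

$$
x_i+z_i=(1-\alpha_i)x_i+\alpha_ix_i',\qquad x_i'-z_i=\alpha_ix_i+(1-\alpha_i)x_i' .
$$

The sign constraints are therefore preserved, so $x+z\in S(g,a)$ and $x'-z\in S(g',a')$. Applying convexity to each coordinate and adding gives

$$
\varphi(x+z)+\varphi(x'-z)\le\varphi(x)+\varphi(x'). \tag{4.9}
$$

By optimality, each term on the left is at least the corresponding term on the right. Both new points are thus minimizers.

The function $\psi$ is also separable and convex, so it satisfies (4.9) too. If $x$ and $x'$ are selected, the same reasoning gives $\psi(x+z)=\psi(x)$. Uniqueness of the selected point then forces $z=0$. $\square$

### 4.4. Lipschitz continuity

With $z$ ranging over the elementary vectors of $W$, define

$$
\gamma=\max_{z_g\ne0}\frac{\|z_c\|_1}{\|z_g\|_1},\qquad
\kappa=\max_{z}\ \max_{i:\,z_i\ne0}\frac{\|z\|_1}{|z_i|}. \tag{4.10}
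$$

The first maximum is over a nonempty set, because the vector whose only nonzero entries are $\zeta_j=g_j=1$ is elementary. Both constants are finite and depend only on $B,N,D,E$. Mechanically, $\gamma$ is the largest change of normal impulse per unit change of friction bound in an elementary redistribution of impulses.

**Theorem 2.** *Let $x$ and $x'$ be the selected points of $S(g,a)$ and $S(g',a')$ for the same separable convex function $\varphi$. Then*

$$
\begin{aligned}
\|x'_c-x_c\|_1&\le\gamma\|g'-g\|_1+\kappa\|a'-a\|_1,\\
\|x'-x\|_1&\le\kappa\|g'-g\|_1+\kappa\|a'-a\|_1 .
\end{aligned}
$$

*In particular, under (2.3) and for all $g,g'\ge0$,*

$$
\|c(g')-c(g)\|_1\le\gamma\|g'-g\|_1,\qquad \|x(g')-x(g)\|_1\le\kappa\|g'-g\|_1. \tag{4.11}
$$

*Proof.* Write $x'-x=\sum_kz^k$ as in Theorem 1. By Lemma 2, each term has $z^k_g\ne0$ or $z^k_Z\ne0$. Hence

$$
\|z^k\|_1\le\kappa\bigl(\|z^k_g\|_1+\|z^k_Z\|_1\bigr).
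$$

If $z^k_g\ne0$, then $\|z^k_c\|_1\le\gamma\|z^k_g\|_1$. Otherwise, $\|z^k_c\|_1\le\|z^k\|_1\le\kappa\|z^k_Z\|_1$. Summing over $k$ and using (2.4) gives both estimates. $\square$

### 4.5. Fixed-point reformulation and contraction property

Define

$$
\chi(g)=\tilde\mu\,c(g)\quad(g\in\mathbb R^s_+),\qquad \theta=\gamma\bar\mu .
$$

The following is our main result. It requires neither pointedness nor any rank condition on $B$, $N$ or $D$.

**Theorem 3.** *Assume that $\theta<1$. Let $M$ be any positive diagonal matrix, let $q$ and $r$ be arbitrary, and let $\Upsilon,\Delta$ satisfy (2.3).*

(i) *The map $\chi$ is a contraction of $\mathbb R^s_+$ with parameter $\theta$ in the 1-norm.*

(ii) *If $g^*$ is its fixed point, then $v^*=v(g^*)$, $u^*=u(g^*)$ and $\Lambda(v^*)$ solve (2.1–2.2).*

(iii) *For any $g^0\ge0$, the iterates $g^{k+1}=\chi(g^k)$ satisfy*

$$
\|M(v(g^k)-v^*)\|_1+\|u(g^k)-u^*\|_1\ \le\ \frac{\kappa\,\theta^k}{1-\theta}\,\|g^1-g^0\|_1 . \tag{4.12}
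$$

(iv) *If $r$ is the impulse part of a solution, then $u^*=r$. Thus every velocity–impulse solution is obtained for some $r$.*

*Proof.* Since $c(g)\ge0$, the map $\chi$ sends $\mathbb R^s_+$ into itself. The first estimate in (4.11) gives (i). By Banach's theorem, $\chi$ has a unique fixed point $g^*$, and

$$
\|g^k-g^*\|_1\le\frac{\theta^k}{1-\theta}\|g^1-g^0\|_1 .
$$

We have $u^*\in U(g^*)$ and $g^*=\tilde\mu c(g^*)$, so Lemma 1(ii) gives (ii). The second estimate in (4.11) gives (iii), because $M(v(g^k)-v^*)=y(g^k)-y(g^*)$.

Finally, suppose that $r=(b,c,\beta)$ is the impulse part of a solution. Then $r\in U(\tilde\mu c)$, so $u(\tilde\mu c)=r$. Hence $\tilde\mu c$ is the fixed point, which proves (iv). $\square$

We write $x^*=x(g^*)$ and $c^*=c(g^*)$. The next result recovers uniqueness of the velocity for almost every gap vector.

**Corollary 1.** *In addition to the assumptions of Theorem 3, suppose that*

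$$
\Upsilon^Tz_b+\Delta^Tz_c\ne0\quad\text{for every elementary }z\in W\text{ with }z_y=0,\ z_g=0,\ z_c\ne0. \tag{4.13}
$$

*Then all solutions of (2.1–2.2) have the same velocity and the same normal impulses. For fixed $\Upsilon$, condition (4.13) excludes finitely many hyperplanes of vectors $\Delta$, and these hyperplanes do not depend on $M$, $q$ or $\tilde\mu$.*

*Proof.* Let $x,x'\in X(g)$, and decompose $x'-x$ by Theorem 1. By Lemma 1(i), each term $z$ has $z_y=0$ and $z_g=0$. By Lemma 2, $x+z\in X(g)$, so $\Upsilon^Tz_b+\Delta^Tz_c=0$. Condition (4.13) now gives $z_c=0$. Thus the normal impulse is constant on $X(g)$.

Let $u=(b,c,\beta)$ belong to any solution, and put $g=\tilde\mu c$. Then $u\in U(g)$, so $c=c(g)$ and $\chi(g)=g$. It follows that $g=g^*$ and $c=c^*$. Since $y$ is constant on $X(g^*)$, the velocity is $v^*$.

The last assertion holds because there are finitely many elementary vectors up to scaling. $\square$

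Section 3 shows that the exceptional set cannot be dropped. For $\Upsilon=0$, it contains the persistent-contact case $\Delta=0$ whenever it is nonempty. It therefore matters that Theorem 3 and the next two results do not use (4.13).

**Corollary 2.** *Under the assumptions of Theorem 3, the solution set of (2.1–2.2) is contractible. In particular, it is path connected.*

*Proof.* Let $\mathcal U$ be the set of impulse parts of solutions, and regard $g^*$ and $u^*$ as functions of $r$. By Theorem 3(ii) and (iv), the map $r\mapsto u^*(r)$ takes values in $\mathcal U$ and fixes each point of $\mathcal U$.

For fixed $g$, the projection onto $U(g)$ is nonexpansive in $r$. Together with (4.11), this gives

$$
\begin{aligned}
(1-\theta)\|g^*(r)-g^*(r')\|_1&\le\bar\mu\sqrt s\,\|r-r'\|_2,\\
\|u^*(r)-u^*(r')\|_2&\le\|r-r'\|_2+\kappa\|g^*(r)-g^*(r')\|_1 .
\end{aligned}
$$

Thus $\mathcal U$ is a retract of a Euclidean space and is contractible.

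The velocity is an affine function of $u$. Moving $\lambda$ linearly to $\Lambda(v)$, as in Section 2.2, is a deformation retraction of the full solution set onto a homeomorphic copy of $\mathcal U$. $\square$

The solution selected by $r=0$ has a mechanical meaning: it is the rigid limit of a compliant model.

**Corollary 3.** *Make the assumptions of Theorem 3, with $r=0$. For $\epsilon>0$, replace $\Upsilon$, $\Delta$ and $D^Tv+E\lambda$ in (2.1) by $\Upsilon+\epsilon b$, $\Delta+\epsilon c$ and $D^Tv+E\lambda+\epsilon\beta$. The modified problem has exactly one velocity–impulse solution, and it tends to $(v^*,u^*)$ as $\epsilon\downarrow0$.*

*Proof.* With objective $f+\epsilon\psi$, problem (4.7) has a unique minimizer $x_\epsilon(g)$. By Theorem 2, this map satisfies (4.11). Hence $\chi_\epsilon(g)=\tilde\mu\,(x_\epsilon(g))_c$ is a contraction with parameter $\theta$, and it has a unique fixed point $g_\epsilon$. As in Lemma 1(ii), solutions of the modified problem correspond to fixed points of $\chi_\epsilon$. This gives existence and uniqueness.

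Comparing objective values at $x_\epsilon(g^*)$ and $x^*$ gives

$$
\psi(x_\epsilon(g^*))\le\psi(x^*),\qquad f(x_\epsilon(g^*))\le f(x^*)+\epsilon\psi(x^*).
$$

The points $x_\epsilon(g^*)$ are therefore bounded, and each of their limit points solves (4.8) for $g=g^*$. Thus $x_\epsilon(g^*)\to x^*$. Consequently,

$$
\|g_\epsilon-g^*\|_1\le\frac{\|\chi_\epsilon(g^*)-g^*\|_1}{1-\theta}\to0,
$$

and (4.11) for $x_\epsilon$ gives $x_\epsilon(g_\epsilon)\to x^*$. $\square$

## 5. Fixed-point iteration algorithms

In Sections 5.1 and 5.2 we assume (2.3) and $\theta<1$, and we keep $r$ fixed.

### 5.1. Fixed-point iteration algorithm based on $\chi$

1. Choose $g^0\ge0$ and set $k=0$.
2. Solve (4.7) with $g=g^k$ to obtain $v(g^k)$.
3. Solve (4.8) to obtain $u(g^k)$.
4. Set $g^{k+1}=\tilde\mu c(g^k)$. Stop if $\|g^{k+1}-g^k\|_1$ is small enough. Otherwise increase $k$ and return to Step 2.

We call this algorithm FP1. Every iterate satisfies all of (2.1), including the linearized geometric constraints and normal complementarity. Only the friction bound lags by one iteration.

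Applying (4.12) with $g^k$ as the starting point bounds the current error by $\kappa\|g^{k+1}-g^k\|_1/(1-\theta)$. The iteration itself does not need the values of $\gamma$ or $\kappa$.

### 5.2. Fixed-point iteration algorithm with finite termination

If the positive coordinates of $x^*_I$ were known, linear algebra would give $x^*$. We show that a partial list of them gives a starting point from which a bounded number of iterations reveals another one.

For $F\subseteq I$, put $Z=I\setminus F$. Let $J$ be the set of contacts $j$ for which $F$ contains $\zeta_j$ or a component of $\beta^{(j)}$. Let $\mathbb R^J$ consist of the vectors in $\mathbb R^s$ that vanish outside $J$, and let $\Pi_J$ be the coordinate projection onto it. For $g\in\mathbb R^J$, of any sign, define

$$
A_F(g)=\{x\in W:\ x_g=g,\ \ x_Z=0\}.
$$

This affine set is nonempty. Indeed, for each $j\in J$, assign the value $g_j$ to one coordinate of $F$ among $\zeta_j$ and $\beta^{(j)}$. Set the other impulses and slacks to zero, and compute $y$ from (4.6). The resulting point $\ell(g)\in A_F(g)$ is linear in $g$.

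We denote the selected point of $A_F(g)$ by $x^F(g)$, and its normal impulse by $c^F(g)$.

**Lemma 3.** *Let $\bar g\ge0$ and $\bar x=x(\bar g)$, and suppose that $\bar x_i>0$ for all $i\in F$.*

(i) *The point $\bar x$ is the selected point of $\{x\in W:x_g=\bar g,\ x_Z=\bar x_Z\}$.*

(ii) *The point $x^F(g)$ exists for every $g\in\mathbb R^J$ and is affine in $g$. For rational data, the coefficients of this affine map can be computed in time polynomial in the size of the data.*

(iii) *The linear system*

$$
\hat g=\Pi_J\,\tilde\mu\,c^F(\hat g),\qquad \hat g\in\mathbb R^J, \tag{5.14}
$$

*has a unique solution. If $\bar g=g^*$, then*

$$
\|\hat g-g^*\|_1\le\frac{1+\bar\mu\kappa}{1-\theta}\,\|x^*_Z\|_1. \tag{5.15}
$$

*Proof of Part (i).* Let $x$ belong to the stated set. For small $\alpha>0$, the point $x_\alpha=\bar x+\alpha(x-\bar x)$ is feasible for (4.7) with $g=\bar g$. Therefore

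$$
f(\bar x)\le f(x_\alpha)\le(1-\alpha)f(\bar x)+\alpha f(x),
$$

so $f(x)\ge f(\bar x)$. If equality holds, then $x_\alpha\in X(\bar g)$. The same argument applied to $\psi$ then gives $\psi(x)\ge\psi(\bar x)$. $\square$

*Proof of Part (ii).* The set in (i) and all the sets $A_F(g)$ are translates of
$$V=\{z\in W:z_g=0,\ z_Z=0\}.$$
Write $V=V_0\oplus V_1$, where $V_0=\{z\in V:z_y=0\}$. For $z\in V_0$ and any $x$,

$$
f(x+z)=f(x)+\Upsilon^Tz_b+\Delta^Tz_c .
$$

By (i), applied to $\bar x\pm z$, the added term vanishes. Thus $f$ is invariant under translations by $V_0$, and its Hessian is positive definite on $V_1$.

We obtain $x^F(g)$ by minimizing $f$ on $\ell(g)+V_1$ and then minimizing $\psi$ along $V_0$. Each step is a positive definite linear system whose matrix is independent of $g$ and whose right-hand side is affine in $g$. For rational data, finding bases of $V_0,V_1$ and solving these systems takes polynomial time [19, Chapter 3]. $\square$

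*Proof of Part (iii).* Apply Theorem 2 with $K=\emptyset$ and $a=a'=0$. It shows that $g\mapsto\Pi_J\tilde\mu c^F(g)$ is a contraction of $\mathbb R^J$, so (5.14) has a unique solution.

Now let $\bar g=g^*$ and $\eta=\|x^*_Z\|_1$. By (i), Theorem 2 also applies to the pair $x^F(\hat g)$, $x^*$, and gives

$$
\|c^F(\hat g)-c^*\|_1\le\gamma\|\hat g-g^*\|_1+\kappa\eta .
$$

For $j\notin J$, every term of $g^*_j=\zeta^*_j+\sum_k\beta^{*(j)}_k$ is a coordinate of $x^*_Z$. Hence $\|g^*-\Pi_Jg^*\|_1\le\eta$. Since $g^*=\tilde\mu c^*$,

$$
\hat g-g^*=\Pi_J\tilde\mu\bigl(c^F(\hat g)-c^*\bigr)-(g^*-\Pi_Jg^*).
$$

It follows that $\|\hat g-g^*\|_1\le\theta\|\hat g-g^*\|_1+(1+\bar\mu\kappa)\eta$, which is (5.15). $\square$

Choose an integer $k_0\ge1$ such that

$$
\theta^{k_0}\,p\,\kappa\,(1+\bar\mu\kappa)<1-\theta. \tag{5.16}
$$

An upper bound on $\kappa$ and an upper bound below 1 on $\theta$ suffice for this choice. Algorithm FP2 is the following.

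1. Set $F=\emptyset$.
2. Solve (5.14) and set $g^0=\max\{\hat g,0\}$ componentwise.
3. Compute $x(g^0)$. If $\chi(g^0)=g^0$, return $v(g^0)$, $u(g^0)$ and $\Lambda(v(g^0))$.
4. Continue FP1 from $g^0$ until $x(g^{k_0})$ has been computed.
5. Add to $F$ an index of $I\setminus F$ at which $x(g^{k_0})$ is largest, and return to Step 2.

**Theorem 4.** *Assume (2.3) and $\theta<1$.*

(i) *Algorithm FP2 returns the exact solution of Theorem 3(ii) after solving at most $2p(k_0+1)+2$ convex quadratic programs. This bound does not depend on $M$, $q$, $\Upsilon$, $\Delta$ or $r$.*

(ii) *Fix a constant $\theta_0<1$. If $\theta\le\theta_0$, then $O\bigl(p\log(p\kappa(1+\bar\mu))\bigr)$ quadratic programs suffice. If, moreover, the data are rational, an exact solution of (2.1–2.2) can be computed in time polynomial in their binary length.*

*Proof of Part (i).* We show by induction that $x^*_i>0$ for every $i\in F$. This is true initially. Suppose that it holds on entering Step 2, and put $\eta=\|x^*_{I\setminus F}\|_1$.

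By Lemma 3, Step 2 is well defined. Taking the positive part cannot increase the distance to $g^*\ge0$, so

$$
\|g^0-g^*\|_1\le\frac{1+\bar\mu\kappa}{1-\theta}\,\eta .
$$

The test in Step 3 succeeds exactly when $g^0=g^*$. If it fails, then $\eta>0$. In that case (4.11) and (5.16) show that $x=x(g^{k_0})$ satisfies

$$
\|x-x^*\|_1\le\kappa\,\theta^{k_0}\|g^0-g^*\|_1<\eta/p .
$$

Let $i$ be the index chosen in Step 5, and choose $l\in I\setminus F$ with $x^*_l\ge\eta/p$. Suppose that $x^*_i=0$. Then $i\ne l$ and $x_i\ge x_l$, so

$$
\|x-x^*\|_1\ge x_i+(x^*_l-x_l)\ge\eta/p,
$$

a contradiction. Hence $x^*_i>0$, which completes the induction.

Step 5 is therefore executed at most $p$ times. Each complete round evaluates $x(\cdot)$ at $k_0+1$ points, and the final round evaluates it once. Each evaluation consists of two quadratic programs. $\square$

*Proof of Part (ii).* Condition (5.16), with $\theta_0$ in place of $\theta$, can be met with $k_0=O(\log(p\kappa(1+\bar\mu)))$. This gives the first assertion.

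For the second, take $r=0$ and clear denominators in the $n+s$ equations of (4.6). Let $A$ bound the absolute values of the resulting integer coefficients. By Section 2.3.2,

$$
\kappa\le(n+s+1)\bigl((n+s)A\bigr)^{n+s}.
$$

Using this bound in (5.16) gives a computable $k_0$ that is polynomial in the input length.

It remains to control the size of the iterates. Let $F_k=\{i\in I:x_i(g^k)>0\}$. By Lemma 3(i), $x(g^k)=x^{F_k}(g^k)$. By Lemma 3(ii), the affine maps $\tilde\mu c^{F_k}$ have encoding length bounded by one polynomial in the input length, independently of $g^k$.

In each round, $g^0$ comes from (5.14) and so has polynomial length. Every later iterate of that round is the image of $g^0$ under at most $k_0$ of these affine maps. When each map is written over a common denominator, the lengths of numerators and denominators grow by at most a polynomial amount per application. All iterates thus have polynomial length, and each quadratic program is solved in polynomial time [15]. $\square$

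### 5.3. The friction bound for planar contacts

Suppose that $D^{(j)}=[d_j,-d_j]$ for every $j$. Let $D_0=[d_1,\dots,d_s]$, and set

$$
W_0=\{(y,b,c,\tau):\ y=Bb+Nc+D_0\tau\}.
$$

**Lemma 4.** *The constant $\gamma$ is at most the largest ratio $\|c\|_1/|\tau_j|$, taken over elementary vectors $(y,b,c,\tau)$ of $W_0$ and indices $j$ with $\tau_j\ne0$.*

*Proof.* Let $z$ be elementary in $W$, with $z_c\ne0$ and $z_g\ne0$. Consider the four coordinates $(\beta^{(j)}_1,\beta^{(j)}_2,\zeta_j,g_j)$ of one contact. The vectors $(0,0,1,1)$, $(1,1,-2,0)$ and $(1,1,0,2)$, extended by zeros, belong to $W$. The support of $z$ therefore contains none of their supports.

In view of $\beta^{(j)}_1+\beta^{(j)}_2+\zeta_j=g_j$, either all four entries of $z$ vanish, or exactly two are nonzero and they are not the pair $\{\zeta_j,g_j\}$. In the second case, both entries are fixed nonzero multiples of $\tau_j=\beta^{(j)}_1-\beta^{(j)}_2$. Moreover, $|g_j|=|\tau_j|$ if $g_j\ne0$.

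Let $w=(z_y,z_b,z_c,\tau)\in W_0$. Using the same pairs, any vector of $W_0$ supported within the support of $w$ lifts to a vector of $W$ supported within that of $z$. The lift is a multiple of $z$, so $w$ is elementary. For any $j$ with $g_j\ne0$, we have $\|z_c\|_1/\|z_g\|_1\le\|z_c\|_1/|\tau_j|$. $\square$

*Translating blocks.* Consider $k$ blocks that translate in the plane, without joints, with all contact normals horizontal or vertical. They may be jammed between walls. Each column of the matrix defining $W_0$ has at most one entry $+1$, at most one entry $-1$, and no other nonzero entries. The matrix is thus totally unimodular [19, Chapter 19]. It also splits into a horizontal and a vertical part, each with $k$ rows.

An elementary vector therefore has at most $k+1$ nonzero entries, all of the same magnitude. Lemma 4 gives $\gamma\le k$. Our results apply to feasible problems of this kind whenever $\bar\mu<1/k$, for any mass ratios and any number of contacts.

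*One contact.* In this case the friction bound cannot be increased.

**Theorem 5.** *Consider one planar contact without joints, with linearly independent normal $N$ and tangent $d$. Then*

$$
\gamma=\max_{i:\,N_i\ne0}|d_i/N_i| .
$$

*If $\gamma\mu>1$, there is a positive diagonal $M$ with the following property. For every $\Delta$, one choice of $q$ gives two velocity solutions, and another makes FP1 cycle from $g^0=0$.*

*Proof.* Denote the displayed maximum by $\gamma_0$. Let $(y,c,\tau)$ be elementary in $W_0$, with $c\ne0$ and $\tau\ne0$. Its support cannot contain that of $(N,1,0)\in W_0$. Hence $y_i=cN_i+\tau d_i=0$ for some $i$ with $N_i\ne0$. By Lemma 4, $\gamma\le\gamma_0$.

Suppose that $\gamma_0\mu>1$. Put

$$
a_{nn}=N^TM^{-1}N,\qquad a_{nt}=N^TM^{-1}d,\qquad a_{tt}=d^TM^{-1}d .
$$

If $i$ attains $\gamma_0$ and $M_{ii}\to0$ with the other entries fixed, then $|a_{nt}|/a_{nn}\to\gamma_0$. Changing the sign of $d$ if necessary, we can therefore choose $M$ with $\mu a_{nt}>a_{nn}$. With $\tau=\beta_1-\beta_2$,

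$$
N^Tv+\Delta=w_n+a_{nn}c+a_{nt}\tau,\qquad d^Tv=w_t+a_{nt}c+a_{tt}\tau,
$$

where $w_n=\Delta-N^TM^{-1}q$ and $w_t=-d^TM^{-1}q$. Since $N$ and $d$ are independent, $q$ can be chosen to give $w_n$ and $w_t$ any values.

First take $w_n=1$ and $w_t$ large and positive. Both $c=0$ and $c=1/(\mu a_{nt}-a_{nn})$ give solutions, with $\beta=(0,\mu c)$ and $\lambda=d^Tv>0$. The values of $N^Tv+\Delta$ are $1$ and $0$, so the velocities differ.

Next take $w_n=-1$ and $w_t$ large and negative. For $0\le g\le\mu/a_{nn}$, the first-order conditions of (4.7) hold with

$$
\beta=(g,0),\qquad \lambda=-d^Tv>0,\qquad c=\max\{0,\,1-a_{nt}g\}/a_{nn}.
$$

Here $y$ determines $c$, so this is $c(g)$. Thus $\chi(0)=\mu/a_{nn}$ and $\chi(\mu/a_{nn})=0$.

Finally, (2.3) holds because $N\ne0$, and independence makes (4.13) vacuous. If $\gamma<\gamma_0$, we could choose $\mu$ with $\gamma\mu<1<\gamma_0\mu$. The two velocities above would then contradict Corollary 1. Hence $\gamma=\gamma_0$. $\square$

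## 6. Conclusions

Small friction and the ability to disassemble a configuration do not make the velocity of a time step unique. Uniqueness, however, is not needed for an efficient algorithm. Selecting the impulses nearest to a fixed reference turns the iteration on friction bounds into a contraction for every feasible problem with polyhedral cones and $\gamma\bar\mu<1$. The same estimate gives uniqueness for almost all gaps, contractibility of the solution set, and finite termination. For rational data and $\gamma\bar\mu$ bounded away from 1, it gives an exact polynomial-time algorithm.

The constant $\gamma$ is a worst-case quantity. It can be large for nearly degenerate geometries, and we give no efficient method for computing it exactly. It also depends on the chosen tangent directions, so our results do not pass to circular three-dimensional cones by refining the polyhedra. We have not tested the algorithms numerically.
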